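# A Sharp Cubic Law for the Supports of Near-Optimal Sparse Codes Under Random Inputs and Weights, With Application to Projection Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how much of the optimal support a nearly optimal solution of a sparse reconstruction problem can miss. The dictionary and the convex data term are arbitrary. The $n$ input coordinates and the $n$ weights of the $L_1$-norm are assumed to be independent with bounded densities. It is proved that, with probability at least $1-2^{-t}$, every vector vanishing on $r>t$ indices of the optimal support has an objective gap of at least $cr^3/n^2$, where $c$ depends only on the density bounds. The same law holds for linear programs with any constraint matrix under the corresponding noise. Its order is attained, and neither source of randomness can be dropped. Three consequences follow for bounded weights. First, for a fixed scalar weight and a solution of bounded root-mean-square amplitude, the thresholded average of a discrete-time projection neural network identifies the optimal support on all but a prescribed fraction of the coordinates, in a number of steps independent of the dimension and the dictionary. Second, under Gaussian input noise, additional Gaussian noise of level $\eta$ changes $O(1+n\eta^{2/3})$ support indices on average, and this exponent is optimal. Third, the support of the whitened problem obeys a cube-root stability bound in the scalar weight, for all dictionaries and amplitudes.**

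***Index Terms*— Active-set identification, projection neural network, smoothed analysis, sparse signal reconstruction, strict complementarity.**

## I. Introduction

Sparse representation-based classification labels a test sample according to the training samples selected to represent it [1]. Let $A\in\mathbb R^{m\times n}$ be a dictionary of full row rank, and write the measurement as $b=Ad$. The code is obtained from basis pursuit, stated here with weights $w_i>0$:

$$\min\ \sum_i w_i|x_i|\quad\text{s. t. } Ax=b. \tag{1}$$

Building on [2], Xu, Liu, and Huang [3] use the projector $P=A^T(AA^T)^{-1}A$ and the vector $q=A^T(AA^T)^{-1}b=Pd$. Their projection neural network solves, for $w_i=1$, the whitened problem

$$\min\ \frac1{2\lambda}\|Px-q\|_2^2+\sum_iw_i|x_i|. \tag{2}$$

The same preconditioner is used in statistics [4]. Convergence is proved in [3] without a rate, and the experiments there indicate robustness to amplitude, noise, and the scalar weight $\lambda$. The classifier counts the nonzero coefficients of each class. This raises a basic question: for an arbitrary dictionary, does an approximate solution, or the solution of a nearby problem, select approximately the same atoms?

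Existing results answer related questions. Support recovery theorems need incoherence [5], and sparse methods can be unstable without such conditions [6]. Finite identification theorems depend on a nondegeneracy margin and, for explicit step counts, on conditioning [7], [8]. Nondegeneracy holds for almost all perturbations [9], [10], but these statements are qualitative. Polynomial bounds are known when the matrix is perturbed [11], [12]. For a model with Gaussian matrices, Xiong [13] proves that a restarted primal-dual method finds the optimal basis in $\tilde O(n^{2.5})$ steps. Isolation lemmas and their refinements separate the best solution of a discrete problem from its competitors [14]–[16]. These results do not give a dimension-free relation between the objective gap and the fraction of incorrect indices.

Aldous and Percus [17] studied such a relation in combinatorial optimization. Their simulations and cavity calculations indicate that changing a fraction $\delta$ of an optimal random matching or tour costs a relative amount of order $\delta^3$.

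This paper proves a cubic lower bound for all convex problems of the above type. Suppose that the $d_i$ and $w_i$ are independent, with densities at most $1/\sigma$ and $1/\tau$, respectively. With probability at least $1-2^{-t}$, every vector that vanishes on $r>t$ indices of the optimal support satisfies

$$\frac{\text{objective gap}}{n}\ \ge\ \frac{\sigma\tau}{8100}\Big(\frac rn\Big)^3. \tag{3}$$

Nothing is assumed about the dictionary, the sparsity, or the amplitude. The exponent 3 cannot be lowered. To the best of our knowledge, (3) is new even for linear programming. It does not settle the prediction of [17], whose constraints are not random.

The support in question is that of the minimizer of the noisy problem. The bounds are most informative when its size is proportional to $n$, as for noisy basis pursuit with $m/n$ fixed. The constants are not optimized, and no experiments are reported.

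Section II proves the cubic law and analyzes the network. Section III shows that the law is sharp. Section IV treats noise and the scalar weight, and Section V concludes.

## II. Projection Neural Network and the Cubic Law

Throughout, $x_Z$ is the restriction of $x$ to an index set $Z$, $\triangle$ is the symmetric difference, and $f^*$ is the convex conjugate of $f$.

### A. Projection and Proximal Operators

Let $g$ be the projection onto a nonempty box $\Omega=\prod_i[l_i,h_i]$, whose endpoints may be infinite. For $s\in\mathbb R$ and $y\in\Omega$, define

$$H_i(s)=\sup_{a\in[l_i,h_i]}as,\qquad \mu_i(y)=\min\{y_i-l_i,\ h_i-y_i\}.$$

The margin $\mu_i(y)$ vanishes exactly when neuron $i$ is saturated.

Let $f$ be a proper closed convex function on $\mathbb R^r$, and let $J=(I+\partial f)^{-1}$ be its proximal operator. It is firmly nonexpansive: its increments satisfy $\Delta J^T(\Delta\xi-\Delta J)\ge0$. Define

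$$z(v,u)=v-J(v+u). \tag{4}$$

Since $J$ and $I-J$ are nonexpansive, $z$ is 1-Lipschitz in each argument.

*Lemma 1 [18]:* $\|z(v,u)\|_2^2\le f(v)+f^*(u)-u^Tv$.

*Proof:* Put $p=J(v+u)$ and $z=v-p$, so that $u+z\in\partial f(p)$. Add the inequalities $f(v)\ge f(p)+(u+z)^Tz$ and $f^*(u)\ge u^Tp-f(p)$. ■

The next lemma is the main probabilistic tool. Its proof uses Minty's parametrization [19] and Spingarn's partial inverses [20], in the spirit of the area estimates for monotone graphs in [21].

*Lemma 2:* If the $2r$ coordinates of $(v,u)$ are independent with densities at most 1, then $z(v,u)$ has a density at most $2^r$.

*Proof:* Let $p_i$ and $p_i'$ be the densities of $v_i$ and $u_i$. The map $(v,u)\mapsto(\xi,z)$ with $\xi=v+u$ is a composition of shears and preserves Lebesgue measure. Hence the density of $z$ is

$$\int\prod_{i=1}^r p_i(J_i(\xi)+z_i)\,p_i'(\xi_i-J_i(\xi)-z_i)\,d\xi. \tag{5}$$

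For $E\subseteq\{1,\dots,r\}$, let $J^E$ have the components $J_i(\xi)$ for $i\in E$ and $\xi_i-J_i(\xi)$ for $i\notin E$. This exchange leaves $\Delta J^T(\Delta\xi-\Delta J)$ unchanged, so $J^E$ is firmly nonexpansive. By multilinearity of the determinant, almost everywhere,

$$\sum_E\det DJ^E=\det\big(DJ+(I-DJ)\big)=1. \tag{6}$$

Suppose that $J^E(\xi)=J^E(\xi')$. For $0<s<1$, let $a=J^E(\xi+s(\xi'-\xi))-J^E(\xi)$. Firm nonexpansiveness gives

$$\|a\|_2^2\le s\,a^T(\xi'-\xi),\qquad \|a\|_2^2\le-(1-s)\,a^T(\xi'-\xi).$$

Thus $a=0$, and $J^E$ is constant on the segment. It follows that $J^E$ is injective on the set where its derivative exists and is nonsingular. The area formula [22] then yields

$$\int\psi(J^E(\xi))\,|\det DJ^E(\xi)|\,d\xi\le\int\psi$$

for every nonnegative Borel function $\psi$.

By (6), multiplying the integrand of (5) by $\sum_E|\det DJ^E|$ cannot decrease it. In the term indexed by $E$, keep the factors $p_i$ for $i\in E$ and $p_i'$ for $i\notin E$, and bound the others by 1. The remaining product is a probability density evaluated at $J^E(\xi)$. Each of the $2^r$ terms is therefore at most 1. ■

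### B. Problem and Neural Network Modeling

Let $\Phi$ be any fixed proper closed convex function on $\mathbb R^n$. Consider the primal and dual objectives

$$F(x)=\Phi(x-d)+\sum_iH_i(x_i),\qquad G(y)=d^Ty-\Phi^*(-y),\quad y\in\Omega. \tag{7}$$

The Fenchel–Young inequality gives, with $\infty\cdot0=0$,

$$F(x)-G(y)\ \ge\ \sum_i\big(H_i(x_i)-y_ix_i\big)\ \ge\ \sum_i\mu_i(y)|x_i|. \tag{8}$$

An *equilibrium* is a pair with $F(x^*)=G(y^*)$. Equivalently, $-y^*\in\partial\Phi(x^*-d)$ and $y^*=g(y^*+x^*)$. The latter equation implies that $\mu_i(y^*)=0$ whenever $x_i^*\ne0$.

*Assumption 1:* The inputs $d_1,\dots,d_n$ and the $n$ intervals $[l_i,h_i]$ are mutually independent. Each $d_i$ has a density at most $1/\sigma$. Each endpoint is either identically infinite or has a density at most $1/\tau$.

The means are arbitrary, and the two endpoints of one interval may depend on each other. Three instances of (7) are of interest.

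1. With $l_i=-w_i$, $h_i=w_i$, and $\Phi$ the indicator of $\ker A$, we obtain (1).
2. With the same box and $\Phi(v)=\|Pv\|_2^2/(2\lambda)$, we obtain (2).
3. With $l_i=-\infty$, $h_i=c_i$, and $\Phi$ the indicator of $\ker A$, we obtain the linear program $\min\{c^Tx:Ax=Ad,\ x\ge0\}$.

Write $F_\lambda,G_\lambda$ for the objectives of (2), with $\lambda=0$ denoting (1). Then $G_\lambda(y)=q^Ty-\lambda\|y\|_2^2/2$ if $Py=y$, and $G_\lambda(y)=-\infty$ otherwise.

The applications use a further assumption, which the cubic law does not need.

*Assumption 2:* $[l_i,h_i]=[-w_i,w_i]$ with $0<w_i\le W$, and $\Phi$ is bounded below.

Under both assumptions, $W\ge\tau$, and an equilibrium exists because the penalty is finite and coercive. The optimal value is convex in $d$ with subgradient $y^*$, and concave in $w$ with supergradient $(|x_i^*|)_i$. Hence $y^*$ and all $|x_i^*|$ are almost surely unique.

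For $\lambda>0$, the network of [3], with saturation levels $\pm w_i$, is

$$\begin{cases}x_{k+1}=x_k-\alpha\big(Px_k-q+\lambda g(y_k+x_k)\big)\\ y_{k+1}=g(y_k+x_{k+1}).\end{cases} \tag{9}$$

*Remark 1:* Random weights are used in the randomized Lasso [23]. In (1), they are equivalent to unit weights and random gains on the atoms. Measurement noise can supply the random input. If $b=A\bar x+\nu\zeta$ with $\zeta\sim N(0,I_m)$, then $\nu^2I-\sigma^2AA^T\succeq0$ for $\sigma=\nu/\|A\|_2$. After conditioning on an independent Gaussian remainder, $b$ has the law of $Ad$, where the $d_i$ are independent Gaussians of variance $\sigma^2$.

### C. The Cubic Law

The main theorem states that all nearly optimal primal-dual pairs are nearly strictly complementary: few indices can have both a small coefficient and a small margin.

*Theorem 1:* Let Assumption 1 hold, let $L\ge90$, and let $t\ge0$ be an integer. With probability at least $1-2(45/L)^{t+1}$,

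$$\sqrt{\frac{F(x)-G(y)}{\sigma\tau}}+\frac{\|x_Z\|_2}{\sigma}+\frac{\|\mu_Z(y)\|_2}{\tau}\ \ge\ \frac{|Z|^{3/2}}{Ln} \tag{10}$$

simultaneously for all $x\in\mathbb R^n$, $y\in\Omega$, and $Z\subseteq\{1,\dots,n\}$ with $|Z|>t$. For $L=90$, the probability is at least $1-2^{-t}$.

*Proof:* Divide $x,d$ by $\sigma$ and $y,\Omega$ by $\tau$, and replace $\Phi(v)$ with $\Phi(\sigma v)/(\sigma\tau)$. We may thus assume that $\sigma=\tau=1$.

Fix $Z$ with $|Z|=r$, and put $\rho=r^{3/2}/(Ln)$. For each $i\in Z$, fix a finite side of the interval, lower or upper, and call that endpoint $e_i$. Consider the event that some $x$ and some $y\in\Omega$ satisfy

$$\sqrt{F(x)-G(y)}+\|x_Z\|_2+\|y_Z-e\|_2<\rho. \tag{11}$$

This event is a projection of a Borel set, so it is measurable for the completed measure.

Condition on all inputs and intervals outside $Z$. For $v\in\mathbb R^Z$, define

$$f(v)=\inf\Big\{\Phi(\tilde v)+\sum_{i\notin Z}H_i(\tilde v_i+d_i):\ \tilde v_Z=v\Big\}.$$

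This function depends only on the conditioned data.

Suppose that (11) holds. For every $x'$, we have $\Phi(x'-d)\ge G(y)-y^Tx'$ and $H_i(x_i')\ge y_ix_i'$. Hence $f(v')\ge G(y)-y_Z^T(v'+d_Z)$ for every $v'$, that is,

$$f^*(-y_Z)\le y_Z^Td_Z-G(y).$$

At $v=x_Z-d_Z$, we also have $f(v)\le F(x)-y_Z^Tx_Z$. In particular, $f^{**}$ is proper, and

$$f^{**}(v)+f^*(-y_Z)+y_Z^Tv\le F(x)-G(y).$$

Let $z$ be the map (4) associated with $f^{**}$. Lemma 1 and the Lipschitz property give

$$\|z(-d_Z,-e)\|_2\le\|z(v,-y_Z)\|_2+\|x_Z\|_2+\|y_Z-e\|_2<\rho.$$

The left side no longer involves $x$ or $y$. The coordinates of $(-d_Z,-e)$ are independent of each other and of $f$. A ball of radius $\rho$ in $\mathbb R^r$ has volume at most $(2\pi\mathrm e\rho^2/r)^{r/2}$, where $\mathrm e$ is Euler's number. By Lemma 2, the probability of (11) is at most

$$\Big(\frac{2\sqrt{2\pi\mathrm e}\;r}{Ln}\Big)^r.$$

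Every violation of (10) gives (11) for the nearest endpoints. There are at most $(2\mathrm en/r)^r$ choices of $Z$ and of the sides. Since $4\mathrm e\sqrt{2\pi\mathrm e}<45$, the total failure probability is at most $\sum_{r>t}(45/L)^r\le2(45/L)^{t+1}$. ■

*Theorem 2:* Suppose that the event of Theorem 1 occurs. Let $(x^*,y^*)$ be any equilibrium, and let $S=\operatorname{supp}x^*$.

(i) If $x$ vanishes on $r>t$ indices of $S$, then

$$F(x)-F(x^*)\ge\frac{\sigma\tau r^3}{L^2n^2}.$$

(ii) Let $\varepsilon>0$ and $\theta=(\varepsilon/L)^{1/3}$. If $F(x)-F(x^*)\le\sigma\tau\varepsilon n$, then

$$\big|\{i:|x_i|>\sigma\theta\}\,\triangle\,S\big|\le2t+4(L^2\varepsilon)^{1/3}n.$$

(iii) If $y=g(y+x)$, then

$$|\operatorname{supp}x\,\triangle\,S|\le2t+\Big(\frac{4L^2n^2\,(F(x)-G(y))}{\sigma\tau}\Big)^{1/3}.$$

*Proof:* Again let $\sigma=\tau=1$. Part (i) is (10) for the pair $(x,y^*)$.

For (ii), put $a=L\theta n=(L^2\varepsilon)^{1/3}n$. Suppose that $r>t$ indices of $S$ have $|x_i|\le\theta$. Then (10) for $(x,y^*)$ gives $r^{3/2}\le a^{3/2}+a\sqrt r$, so $r\le2a$.

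Next, (10) for $(x^*,y^*)$ shows that at most $\max\{t,a\}$ indices outside $S$ have $\mu_i(y^*)\le\theta$. By (8), at most $\varepsilon n/\theta^2=a$ indices have both $\mu_i(y^*)>\theta$ and $|x_i|>\theta$. Adding the three counts proves (ii).

For (iii), apply (10) to $(x,y^*)$ with $Z=S\setminus\operatorname{supp}x$, and to $(x^*,y)$ with $Z=\operatorname{supp}x\setminus S$. In both cases the two norms vanish. The two gaps $\Delta_1,\Delta_2$ sum to $F(x)-G(y)$, and

$$\Delta_1^{1/3}+\Delta_2^{1/3}\le\big(4(\Delta_1+\Delta_2)\big)^{1/3}. \tag{12}$$

This proves (iii). ■

*Remark 2:* In the linear program of Section II-B, all basic solutions are almost surely nondegenerate, since $d_i$ enters the basic variable $x_i$ with coefficient 1. When an optimum exists, part (i) therefore bounds the cost of every vertex whose basis omits $r>t$ optimal columns. With $t=0$, part (ii) gives exact identification once the gap is below $\sigma\tau/(64L^2n^2)$, with probability at least $1-90/L$.

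### D. Convergence Analysis

Theorem 2 converts any rate for the objective into a rate for the support. The Lyapunov function of [3], combined with the standard averaging argument, supplies such a rate for (9).

*Lemma 3:* Let Assumption 2 hold, with $\lambda>0$, $0<\alpha\le1/(1+\lambda)$, and $x_0=y_0=0$. Then $\hat x=K^{-1}\sum_{k=1}^Kx_k$ satisfies, for every $x$,

$$F_\lambda(\hat x)-F_\lambda(x)\le\frac1{2K}\Big(\frac{\|x\|_2^2}{\alpha\lambda}+W^2n\Big).$$

The proof is in the Appendix. Given an amplitude bound $R$, define

$$\varepsilon_K=\frac1{2\sigma\tau K}\Big(\frac{R^2}{\alpha\lambda}+W^2\Big).$$

**Algorithm 1** Support Identification by the Projection Neural Network

> **Initialization:** Set $x_0=y_0=0$.
>
> **Iteration:** Perform $K$ steps of (9), and form the average $\hat x$.
>
> **Return** $\hat S=\{i:|\hat x_i|>\sigma(\varepsilon_K/90)^{1/3}\}$.

*Theorem 3:* Consider (2) with any full row rank dictionary, under Assumptions 1 and 2. Let $\lambda>0$ and $0<\alpha\le1/(1+\lambda)$. With probability at least $1-2^{-t}$, either $\|x^*\|_2>R\sqrt n$, or for all $K\ge1$,

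$$|\hat S\,\triangle\,\operatorname{supp}x^*|\le2t+81\,n\,\varepsilon_K^{1/3}.$$

*Proof:* If $\|x^*\|_2\le R\sqrt n$, Lemma 3 bounds the gap of $\hat x$ by $\sigma\tau\varepsilon_Kn$. Apply Theorem 2(ii) with $L=90$, noting that $4\cdot90^{2/3}<81$. ■

*Remark 3:* For fixed $R,W,\sigma,\tau,\alpha,\lambda$, a total of $O(\delta^{-3})$ steps leaves at most $\delta n+2t$ errors, whatever $n$ and $A$ are. The accelerated method of [24], started at zero, has gap at most $2\|x^*\|_2^2/(\lambda K^2)$. It therefore needs only $O(\delta^{-3/2})$ steps.

## III. Sharpness for Sparse Signal Reconstruction

This section shows that the cubic order is attained by basis pursuit. The same construction gives a lower bound on noise sensitivity, which is matched in Section IV.

*Theorem 4:* There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $n=2mM$. Consider (1) with $d\sim N(0,I_n)$ and independent weights uniform on $(0,1]$. Each statement below holds for a suitable deterministic dictionary with $n/2$ rows.

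(i) With probability tending to 1 as $M\to\infty$, some feasible $x$ has gap at most $n/m^3$ and vanishes on at least $cn/m$ indices of the optimal support.

(ii) Let $\eta=m^{-3/2}$, and let $\xi\sim N(0,I_n)$ be independent of $(d,w)$. The optimal supports for $d$ and $d+\eta\xi$ satisfy $\mathbb E|S\triangle S'|\ge cn\eta^{2/3}$.

The proof is in the Appendix. With $r=cn/m$, the gap in (i) is at most $c^{-3}r^3/n^2$, which matches (3) up to a constant.

Three examples for (1) mark the limits of the law.

*Example 1 (the weights must be random):* For $A=[I,\ I]$ and $w_i=1$, there are optimal solutions with disjoint supports of size $n/2$, for almost every input.

*Example 2 (the input must be random):* Let $\ker A$ be spanned by the all-ones vector $\mathbf 1$. Let $d$ have $n/2$ ones and $n/2$ zeros, and let the weights be independent and uniform on $[1,2]$. The vectors $d$ and $d-\mathbf 1$ have disjoint supports, and one of them is optimal. Their costs differ by only $O(\sqrt n)$ in probability.

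*Example 3 (amplitudes are not controlled):* Let $A=\mathbf 1^T$, with all inputs and weights independent and uniform on $[1,2]$. Moving the whole coefficient from the cheapest atom to the second cheapest costs $O(1)$ in probability. The $L_1$-distance moved is at least $2n$.

## IV. Application to Face Recognition

The classifier of [3] divides each class residual by, among other factors, the number of atoms selected from that class. The total change in these counts is at most $|S\triangle S'|$. This section bounds that quantity without thresholding and without any amplitude bound. No claim is made about the resulting labels.

### A. Random and Adversarial Noise

*Theorem 5:* Let Assumptions 1 and 2 hold, and let $S$ be the optimal support for the input $d$.

(i) Let $d\sim N(\bar x,\sigma^2I)$ and $d'=d+\eta\xi$, with $\xi\sim N(0,I)$ independent of $(d,w)$. The optimal support $S'$ for $d'$ satisfies

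$$\mathbb E|S\triangle S'|\le4+32\,n\,(W/\tau)^{1/3}(\eta/\sigma)^{2/3}.$$

(ii) Consider (1), or (2) with fixed $\lambda$. With probability at least $1-2^{-t}$, for all $\epsilon\ge0$ and all $q'\in\operatorname{range}P$ with $\|q'-q\|_2\le\epsilon\sigma\sqrt n$, every optimal support $S'$ for $q'$ satisfies

$$|S\triangle S'|\le2t+62\,n\,(W\epsilon/\tau)^{1/3}.$$

*Proof:* Let $(x,y)$ and $(x',y')$ be equilibria for the two inputs, and mark the objectives of the second problem with primes.

(i) The nonnegative gaps $\Delta_1=F(x)-G(y')$ and $\Delta_2=F'(x')-G'(y)$ have the sum

$$\Lambda=G(y)-G(y')+G'(y')-G'(y)=\eta\,\xi^T(y'-y).$$

The vector $y$ is independent of $\xi$. The vector $y'$ is a function of $(d',w)$, and $\mathbb E[\xi\mid d',w]=\eta(d'-\bar x)/(\sigma^2+\eta^2)$. Thus

$$\mathbb E\Lambda\le\frac{\eta^2W\,\mathbb E\|d'-\bar x\|_1}{\sigma^2+\eta^2}\le\frac{\eta^2Wn}{\sigma}. \tag{13}$$

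Both problems satisfy Assumption 1. Let $t_1,t_2$ be the least integers for which their events in Theorem 1 hold with $L=90$. Each has mean at most $\sum_{t\ge0}2^{-t}=2$.

Apply (10) to $(x,y')$ and $S'\setminus S$ in the first problem, and to $(x',y)$ and $S\setminus S'$ in the second. By (12),

$$|S\triangle S'|\le t_1+t_2+\big(32400\,n^2\Lambda/(\sigma\tau)\big)^{1/3}.$$

Jensen's inequality and (13) finish the proof.

(ii) Since $W\ge\tau$, we may assume that $\epsilon\le1$. Put $p=q'-q$ and $D=W\epsilon\sigma n\ge W\|p\|_1$. Translation by $p$ matches the two data terms and changes the penalty by at most $D$. The optimal values therefore differ by at most $D$, and

$$F(x'-p)-G(y)\le2D,\qquad F(x)-G(y')\le2D.$$

Apply (10) in the first problem to $(x'-p,y)$ and $S\setminus S'$, on which $x'-p$ has norm at most $\epsilon\sigma\sqrt n$. Apply it also to $(x,y')$ and $S'\setminus S$. The left sides are at most $(1+\sqrt2)\sqrt{nW\epsilon/\tau}$ and $\sqrt{2nW\epsilon/\tau}$, respectively. Finally, $(90(1+\sqrt2))^{2/3}+(90\sqrt2)^{2/3}<62$. ■

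By Theorem 4(ii), the exponent $2/3$ in part (i) is optimal.

### B. Influence of Parameter λ

*Theorem 6:* Let Assumptions 1 and 2 hold, and fix $\lambda>0$ in (2). With probability at least $1-2^{-t}$, for all $\lambda'\in[0,\lambda]$, all optimal supports satisfy

$$|S_\lambda\,\triangle\,S_{\lambda'}|\le2t+26\,n\Big(\frac{(\lambda-\lambda')W^2}{\sigma\tau}\Big)^{1/3}.$$

*Proof:* Let $(x',y')$ be an equilibrium for $\lambda'$. Since $F_\lambda\le F_{\lambda'}$,

$$F_\lambda(x')-G_\lambda(y')\le G_{\lambda'}(y')-G_\lambda(y')=\frac{\lambda-\lambda'}2\|y'\|_2^2\le\frac{(\lambda-\lambda')W^2n}{2}.$$

Apply Theorem 2(iii) to $F_\lambda$ with $L=90$, noting that $16200^{1/3}<26$. ■

*Remark 4:* Whitening is what makes this bound uniform in $A$. For the data term $\|Ax-b\|_2^2/(2\lambda)$, the same calculation multiplies the gap by up to $\|(AA^T)^{-1}\|_2$. This agrees with the insensitivity to $\lambda$ observed in [3], although those experiments use constant weights. We do not prove that the rates in Theorems 3, 5(ii), and 6 are optimal.

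## V. Conclusion

Under independent input and weight noise with bounded densities, every nearly optimal primal-dual pair of problem (7) is, with high probability, nearly strictly complementary. Missing a fraction $\delta$ of the coordinates from the optimal support then costs at least a constant times $\delta^3$ per coordinate, for every dictionary, and this order is attained. For bounded weights, the law gives stability of the support under noise and under changes of the scalar weight. For solutions of bounded root-mean-square amplitude, it also gives approximate support identification by the projection neural network in a dimension-free number of steps.

## Appendix

*Proof of Lemma 3:* Let $f(x)=\|Px-q\|_2^2/2$, $\tilde y=g(y_k+x_k)$, and $a=x_{k+1}-x_k$. Fix $x$ and $y\in\Omega$. Since $f$ is convex with a 1-Lipschitz gradient,

$$\|x_{k+1}-x\|_2^2-\|x_k-x\|_2^2\le(\alpha-1)\|a\|_2^2+2\alpha\big(f(x)-f(x_{k+1})\big)-2\alpha\lambda\,\tilde y^T(x_{k+1}-x).$$

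The projection inequality for $y_{k+1}$ gives

$$\|y_{k+1}-y\|_2^2-\|y_k-y\|_2^2\le-\|y_{k+1}-y_k\|_2^2+2x_{k+1}^T(y_{k+1}-y).$$

The projection inequality for $\tilde y$ gives

$$2x_k^T(y_{k+1}-\tilde y)\le2(\tilde y-y_k)^T(y_{k+1}-\tilde y)\le\|y_{k+1}-y_k\|_2^2-\|y_{k+1}-\tilde y\|_2^2.$$

Adding $2a^T(y_{k+1}-\tilde y)\le\|a\|_2^2+\|y_{k+1}-\tilde y\|_2^2$, we obtain

$$2x_{k+1}^T(y_{k+1}-\tilde y)\le\|y_{k+1}-y_k\|_2^2+\|a\|_2^2.$$

Put $V_k=\|x_k-x\|_2^2+\alpha\lambda\|y_k-y\|_2^2$. Using $\alpha+\alpha\lambda\le1$ and $\tilde y^Tx\le\sum_iw_i|x_i|$, these inequalities combine to

$$V_{k+1}-V_k\le2\alpha\big(\lambda F_\lambda(x)-f(x_{k+1})-\lambda y^Tx_{k+1}\big).$$

Sum over $k<K$, use the convexity of $f$, and choose the $i$th coordinate of $y$ to be $w_i\operatorname{sign}\hat x_i$. The result follows from $V_0\le\|x\|_2^2+\alpha\lambda W^2n$. ■

*Proof of Theorem 4:* Take $A$ block diagonal, with $M$ copies of an $m\times2m$ matrix $A_0$. The blocks are independent problems. It suffices to show that, for standard Gaussian $A_0$ and large $m$, each of the following events for one block has probability bounded below by an absolute constant.

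(a) A feasible point with gap at most $m^{-2}$ vanishes at an index of the optimal support.

(b) Adding $\eta\xi$ to $d$ changes the optimal support.

Indeed, Fubini's theorem then provides a deterministic $A_0$ for each part. The law of large numbers gives (i), and linearity of expectation gives (ii).

*Step 1: A small coefficient and a small margin.* For a set $B$ of $m$ columns, with complement $N$, and signs $s\in\{\pm1\}^B$, define

$$T=(A_0)_B^{-1}(A_0)_N,\quad x_B=d_B+Td_N,\quad x_N=0,\quad y_B=(s_iw_i)_{i\in B},\quad y_N=T^Ty_B.$$

Let $E_{B,s}$ be the event that $s_ix_i>0$ on $B$ and $|y_j|<w_j$ on $N$. By linear programming duality and almost sure nondegeneracy, exactly one of these events occurs, and $(x,y)$ is then the equilibrium.

Let $\mathcal G$ be the event that $\|d\|_1\le2m$ and $\|d\|_\infty\le m^{1/4}$, and that fewer than $m/4$ of the $w_i$ and fewer than $m/4$ of the $|d_i|$ are below $1/10$. Its probability tends to 1.

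Call $i\in B$ *good* if $w_i\ge1/10$ and $|(Td_N)_i|\le88$. On $\mathcal G\cap E_{B,s}$, optimality gives $\sum_iw_i|x_i|\le2m$. At most $m/4$ indices have $w_i|x_i|>8$, and at most $m/4$ have $|d_i|>8$. Hence at least $m/4$ indices are good.

Now condition only on $A_0,d_N,w_B$, and $E_{B,s}$. This determines the good indices. The variables $d_i$ $(i\in B)$ and $w_j$ $(j\in N)$ remain independent. Each $d_i$ is a Gaussian restricted to a half-line ending at $-(Td_N)_i$, and each $w_j$ is uniform on $(|y_j|,1]$.

Each good index thus has $|x_i|\in[1/(2m),1/m]$ with probability at least $c'/m$, for an absolute $c'>0$. Each $j\in N$ has $w_j-|y_j|\le1/m$ with probability at least $1/m$. Consequently, with probability bounded below, $\mathcal G$ holds and there are $i\in B$ and $j\in N$ with

$$w_i\ge\frac1{10},\qquad\frac1{2m}\le|x_i|\le\frac1m,\qquad w_j-|y_j|\le\frac1m. \tag{14}$$

Choose the least such indices.

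*Step 2: The conditional law of $T$.* For fixed $B$, the matrix $T$ is independent of $(d,w)$. Gaussian integration shows that its density is proportional to $\det(I+T^TT)^{-m}$, which is invariant under rotations on either side.

Fix $B,s$, and condition on $d,w,Td_N$, and $T^Ty_B$. These determine whether $E_{B,s}$ and the event of Step 1 occur, and they determine $i,j$. Put $a=y_B/\|y_B\|_2$ and $a'=d_N/\|d_N\|_2$. In orthonormal bases beginning with $a$ and $a'$, write

$$T=\begin{pmatrix}\kappa&v^T\\u&X\end{pmatrix},\qquad X=\frac{\kappa uv^T}{1+\kappa^2}+\Sigma_u^{1/2}X_0\Sigma_v^{1/2},\qquad\Sigma_u=I+\frac{uu^T}{1+\kappa^2},$$

with $\Sigma_v$ defined likewise. The conditioning fixes exactly $\kappa,u,v$ among these blocks. Taking a Schur complement in $\left(\begin{smallmatrix}I&T\\-T^T&I\end{smallmatrix}\right)$ gives

$$\det(I+T^TT)=(1+\kappa^2)\det\Sigma_u\,\det\Sigma_v\,\det(I+X_0^TX_0). \tag{15}$$

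Thus the $(m-1)\times(m-1)$ matrix $X_0$ has conditional density proportional to $\det(I+X_0^TX_0)^{-m}$.

Apply (15) to $X_0$ and integrate out all but its first entry $\zeta$. Rescaling the remaining $m-2$ entries of its first row and of its first column contributes the factor $(1+\zeta^2)^{m-2}$. Hence $\zeta$ has density proportional to $(1+\zeta^2)^{-2}$.

Let $\mathbf e_i$ denote a coordinate vector. By rotation invariance and $\Sigma_u,\Sigma_v\succeq I$, for any fixed vector $p$,

$$\mathbf e_i^TTp\ \overset{\rm law}{=}\ \beta+\omega\zeta,\qquad\omega\ge\|\mathbf e_i^\perp\|_2\,\|p^\perp\|_2. \tag{16}$$

Here $\beta$ is a constant, and $\perp$ denotes the components orthogonal to $a$ and $a'$, respectively.

On $\mathcal G$, both $\|y_B\|_2$ and $\|d_N\|_2$ are at least $\sqrt m/12$. Thus $\|\mathbf e_i^\perp\|_2$ and $\|\mathbf e_j^\perp\|_2$ are at least $1/\sqrt2$ for large $m$.

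*Step 3: Event (a).* In the original coordinates, $u=Ta'-\kappa a$ and $v=T^Ta-\kappa a'$. For $p=\mathbf e_j$,

$$\beta=\kappa a_ia_j'+u_ia_j'+a_iv_j+\frac{\kappa u_iv_j}{1+\kappa^2}.$$

We have $\kappa^2+\|v\|_2^2=\|y_N\|_2^2/\|y_B\|_2^2\le144$. For large $m$, also $|u_i|\le|x_i-d_i|/\|d_N\|_2+12\le13$. So $|\beta|$ is bounded by an absolute constant, while $\omega\ge1/2$.

Put $s_j=\operatorname{sign}y_j$. By (16), $s_is_jT_{ij}\ge1$ with conditional probability bounded below. On this event, set the $j$th coefficient to $s_j\gamma$, and replace $x_B$ with $x_B-\gamma s_jT\mathbf e_j$. Feasibility is preserved. Increase $\gamma$ from 0 until a coordinate in $B$ first vanishes. By (14), this happens at some $\gamma\le1/m$. The objective rises by $\gamma(w_j-|y_j|)\le m^{-2}$, which proves (a).

*Step 4: Event (b).* Condition also on $\xi$, and take $p=\xi_N$ in (16). With probability at least $1/2$, we have $\|p^\perp\|_2\ge\sqrt m/2$, and then $\omega\ge\sqrt m/3$. Since $\zeta$ is symmetric, $|\xi_i+(T\xi_N)_i|>\sqrt m$ with probability bounded below. By the symmetry $\xi\mapsto-\xi$, the coordinate

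$$x_i+\eta\big(\xi_i+(T\xi_N)_i\big) \tag{17}$$

has the sign $-s_i$ with probability bounded below.

Suppose that this happens and the optimal support remains $B$. Then (17) is the new optimal coefficient, so $y_i'=-y_i$. By (8) and (14), the quantity $\Lambda$ from the proof of Theorem 5 satisfies $\Lambda\ge2w_i|x_i|\ge1/(10m)$. However, (13) gives $\mathbb E\Lambda\le2m^{-2}$, so this possibility has probability at most $20/m$. For large $m$, the support therefore changes with probability bounded below. ■

## References

[1] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma, "Robust face recognition via sparse representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 31, 2009.

[2] Q. Liu and J. Wang, "$L_1$-minimization algorithms for sparse signal reconstruction based on a projection neural network," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016.

[3] B. Xu, Q. Liu, and T. Huang, "A discrete-time projection neural network for sparse signal reconstruction with application to face recognition," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, 2019.

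[4] J. Jia and K. Rohe, "Preconditioning the Lasso for sign consistency," *Electron. J. Stat.*, vol. 9, 2015.

[5] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] H. Xu, C. Caramanis, and S. Mannor, "Sparse algorithms are not stable: A no-free-lunch theorem," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 34, 2012.

[7] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward–backward-type methods," *SIAM J. Optim.*, vol. 27, 2017.

[8] J. Nutini, M. Schmidt, and W. Hare, "'Active-set complexity' of proximal gradient: How long does it take to find the sparsity pattern?" *Optim. Lett.*, vol. 13, 2019.

[9] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.*, vol. 4, 1979.

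[10] D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[11] D. A. Spielman and S.-H. Teng, "Smoothed analysis of termination of linear programming algorithms," *Math. Program.*, vol. 97, 2003.

[12] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," arXiv:2410.21636, 2024.

[13] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv:2501.00728, 2025.

[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[15] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[16] M. P. Friedlander, "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584, 2026.

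[17] D. Aldous and A. G. Percus, "Scaling and universality in continuous length combinatorial optimization," *Proc. Nat. Acad. Sci. USA*, vol. 100, 2003.

[18] G. Carlier, "Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport," *SIAM J. Optim.*, vol. 33, 2023.

[19] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[20] J. E. Spingarn, "Partial inverse of a monotone operator," *Appl. Math. Optim.*, vol. 10, 1983.

[21] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.*, vol. 230, 1999.

[22] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. Boca Raton, FL, USA: CRC Press, 1992.

[23] N. Meinshausen and P. Bühlmann, "Stability selection," *J. Roy. Stat. Soc. B*, vol. 72, 2010.

[24] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, 2009.
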